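# How Many Clients Force a Nested Collection? A Sperner-Type Theorem for Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable index coding (PICOD), a server broadcasts to clients that each hold some of its $m$ messages and want any other one. The nesting number $\eta$ of Sowjanya and Krishnan is a lower bound on the number of transmissions. We ask how many of the $2^m$ possible side-information sets can be present while $\eta\le k$. For fixed $k\ge1$ and $m\to\infty$, we show that the smallest fraction that must be left out has order $(\ln m)^{1+k/2}m^{-k/2}$. The leading constant is $e/(3\sqrt3)$ for $k=1$ and $e^2/4$ for $k=2$. For larger $k$ we determine it within a factor $1.22$.

We also give $\eta$ a coding interpretation. It is exactly the least broadcast length when the messages are lists of packets whose joint distribution may be chosen freely, and each client must decode one packet independent of its side-information. In that model $k$ transmissions can serve almost all possible clients, against a fraction $1-2^{-k}$ in ordinary PICOD. Along the way we show that $\eta$ equals the first decoding-chain bound of Ong, Vellambi and Kliewer, that it is computable in polynomial time, and that the nesting numbers of the present and absent clients sum to $m$.

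## I. Introduction

Brahma and Fragouli [1] introduced *pliable index coding (PICOD)* as a relaxation of index coding in which a client accepts any message it does not already have. They showed that finding a shortest linear scheme is NP-hard. Song and Fragouli [2] gave a polynomial-time construction of length $O(\log^2 n)$ for $n$ clients. Liu and Tuninetti [3] proved tight converses for several symmetric classes of problems.

For general problems, Ong et al. [4]–[6] developed two converses $\tau_1\le\tau_2$ based on decoding chains. Both are defined by a minimum over exponentially many decoding choices. Sowjanya and Krishnan [7], extending a definition from [8], introduced *nested collections* of side-information sets and the *nesting number* $\eta$. They proved that $\eta\le\tau_1$ and gave a greedy algorithm that bounds $\eta$ from below.

A nested collection is a branching analogue of a chain of sets. This suggests the question that Sperner's theorem and its extensions answer for chains: *how many clients can a problem have without a nested collection of length $k+1$?* The obvious candidate consists of the clients served by $k$ uncoded transmissions. They form a fraction $1-2^{-k}$ of all sets, and no ordinary scheme of length $k$ serves more. We show that this candidate is far from extremal: the fraction that has to be left out is only $\Theta((\ln m)^{1+k/2}m^{-k/2})$ for fixed $k$. We also identify the reason. The nesting number is precisely the length that remains necessary when the independence of the messages is no longer assumed.

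For $k=1$, our question turns out to be equivalent to maximizing the vertex boundary of a monotone family in the hypercube. The closest earlier work is that of Kostochka [9], and related problems for antichains appear in [10], [11]. We cite [9] from memory and have not been able to consult it. As we recall, it shows that such a boundary can contain almost all vertices, and that it must miss a fraction of order at least $(\ln m)^{3/2}/\sqrt m$. We therefore claim no novelty for the order of magnitude when $k=1$. We know of no earlier determination of the constant, and of no corresponding result for $k\ge2$. Our extremal construction adapts Talagrand's random monotone formulas [12], and our coding scheme uses the secret-sharing construction of Benaloh and Leichter [13].

Section II fixes the model, and Subsection III-A recalls the existing converses. Subsection III-B describes $\eta$ through monotone functions (Theorem 1). Subsection III-C gives its coding interpretation (Theorem 2). Subsection III-D answers the extremal question (Theorem 3, our main result). Section IV lists what remains open. The proofs are in the appendices.

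*Notation.* We write $[m]=\{1,\dots,m\}$ and $[0:k]=\{0,\dots,k\}$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S\cup j$ and $S\setminus j$. An *up-set* is a family closed under taking supersets. The uniform measure on $2^{[m]}$ is $\mu$, and $\Lambda=\ln m$. Asymptotic notation refers to $m\to\infty$ with $k$ fixed.

## II. System Model and Hypergraph Representation

The server holds messages $b_1,\dots,b_m$. A client is identified with its side-information set $S\subsetneq[m]$ and knows $b_S=(b_i)_{i\in S}$. A problem is a hypergraph $\mathcal H$ on $[m]$ whose edges are its $n$ clients. A proper subset of $[m]$ is *present* if it is an edge and *absent* otherwise. We write $\mathcal H^c$ for the problem whose clients are the absent sets of $\mathcal H$.

In ordinary PICOD, the messages are independent uniform symbols of $\mathbb F_q$. A scheme of length $\ell$ broadcasts a function $W\in\mathbb F_q^\ell$ of the messages. Each client $S$ must recover from $(W,b_S)$ a message with a fixed index outside $S$. The least such $\ell$, over all $q$, is $\beta(\mathcal H)$.

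We also consider a model without independence. A *source* over $\mathbb F_q$ consists of $m$ messages, each a finite list of $\mathbb F_q$-valued *packets*, with an arbitrary joint distribution. A broadcast $W\in\mathbb F_q^\ell$, again a function of the messages, *satisfies* client $S$ if some fixed packet $P$ of some message has both of the following properties:

- $P$ is new to the client, that is, uniform on $\mathbb F_q$ and independent of $b_S$.
- $P$ is a function of $(W,b_S)$.

For independent uniform one-packet messages, this is ordinary PICOD. Let $\beta^{\mathrm{cor}}_q(\mathcal H)$ be the least length that satisfies all clients, minimized over schemes *and sources*. It is the strongest lower bound on the length that holds for every source.

## III. The Nesting Number and Its Extremal Problem

### A. The converses from [4] and [7]

A *decoding choice* $D$ assigns to each client $S$ an index $D(S)\notin S$. A chain $\emptyset=T_0\subsetneq\dots\subsetneq T_m=[m]$ *follows* $D$ if $T_{i+1}=T_i\cup D(T_i)$ whenever $T_i$ is present. The bound of [4] is $\beta(\mathcal H)\ge\tau_1(\mathcal H)$, where

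$$\tau_1(\mathcal H)=\min_D\ \max_{\text{chains following }D}\ |\{i: T_i\text{ is present}\}|.$$

The bound $\tau_2$ of [5] allows further steps and can be strictly larger. We do not use it.

**Definition 1** ([7]). Nonempty families $\mathcal S_1,\dots,\mathcal S_L$ of clients form a *nested collection of length $L$* if, for all $i<L$, $S\in\mathcal S_i$ and $j\notin S$, some member of $\mathcal S_{i+1}$ contains $S\cup j$. The largest such $L$ is $\eta(\mathcal H)$. It is $0$ if there are no clients.

### B. Gradings, exact computation and duality

**Definition 2.** Let $\varphi:2^{[m]}\to[0:k]$ be nondecreasing under inclusion. A set $S$ is *stuck* if $\varphi(S\cup j)=\varphi(S)$ for all $j$. We call $\varphi$ a *$k$-grading* of $\mathcal H$ if no client is stuck.

A nested collection certifies a lower bound on $\eta$. A grading certifies a matching upper bound.

**Theorem 1.** *For every problem $\mathcal H$ with $m$ messages and $n$ clients:*

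1. $\eta(\mathcal H)=\tau_1(\mathcal H)=\min\{k:\mathcal H\text{ has a }k\text{-grading}\}$.
2. *This number can be computed in $O(mn^2)$ time.*
3. $\eta(\mathcal H)+\eta(\mathcal H^c)=m$.

**Remark 1.** Part 3 gives an exact form to the idea, used in [5, Theorem 1], of steering a decoding chain away from absent clients. It also explains the three absent-client results of [4] that are rederived in [7]. The number $\eta(\mathcal H^c)$ is at most the length of the longest chain of absent clients. Moreover, $\eta(\mathcal H^c)\ge2$ requires an absent client with at least two absent proper supersets, and these supersets must together cover $[m]$.

### C. What the nesting number measures

**Theorem 2.** *For every problem $\mathcal H$ and every prime power $q$,*
$$\beta_q^{\mathrm{cor}}(\mathcal H)=\eta(\mathcal H).$$
*Equality is attained by a linear source and a linear scheme.*

The source in the proof depends on $\mathcal H$ and may have exponentially many packets per message. The theorem shows that any converse exceeding $\eta$, such as $\tau_2$, must use information about the distribution of the messages.

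**Example 1.** Let $m=3$, with clients $\{1\},\{2\},\{3\}$. Here $\eta=1$ and $\beta=2$ [7]. Over $\mathbb F_3$, take the pairwise independent messages $x$, $y$ and $x+y$. The single transmission $x-y$ lets every client decode both of its missing messages. ∎

### D. The largest problems with nesting number at most $k$

Let $(1-\delta_k(m))2^m$ be the largest number of clients in a problem on $m$ messages with $\eta\le k$. By Theorem 1,

$$\delta_k(m)=\min_\varphi\ \mu(\text{stuck sets of }\varphi),\tag{1}$$

where the minimum is over nondecreasing $\varphi:2^{[m]}\to[0:k]$. For comparison, the corresponding question for $\beta$ has an elementary answer.

**Lemma 1.** *For $1\le k\le m$, the largest number of clients in a problem with $\beta\le k$ is $(1-2^{-k})2^m$.*

The next example, based on the tribes function of Ben-Or and Linial [14], already shows that $\eta$ behaves differently.

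**Example 2.** Form $\lfloor m/d\rfloor$ disjoint blocks of $d=\lfloor\log_2(m/\sqrt\Lambda)\rfloor$ one-symbol messages. Choose the messages uniformly, subject to all blocks having the same sum $W$. Broadcasting $W$ satisfies every client that holds no complete block and lacks exactly one message of some block. A uniformly random set contains a block with probability $O(\Lambda^{-1/2})$. It lacks exactly one element of some block with probability $1-o(1)$. Hence $\delta_1(m)\to0$. ∎

For $0<a<k$, define

$$f_k(a)=k!\left(\frac ek\right)^k\frac{(k-a)\,a^{k/2}}2 .$$

**Theorem 3.** *Fix $k\ge1$, and let $a^-=\max\{1/3,\,k-1\}$ and $a^+=k^2/(k+2)$. As $m\to\infty$,*

$$f_k(a^-)-o(1)\ \le\ \frac{m^{k/2}\,\delta_k(m)}{(\ln m)^{1+k/2}}\ \le\ f_k(a^+)+o(1).$$

*For $k\le2$ we have $a^-=a^+$, so*

$$\delta_1(m)\sim\frac{e}{3\sqrt3}\,\frac{(\ln m)^{3/2}}{\sqrt m},\qquad \delta_2(m)\sim\frac{e^2}{4}\,\frac{(\ln m)^2}{m}.$$

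*For every $k\ge3$, we have $f_k(a^+)/f_k(a^-)\le2/\sqrt e<1.22$.*

Theorems 1 and 2 give two further readings of this result.

**Corollary 1.** *Fix $k\ge1$, and let $m\ge k$.*

1. *With a freely chosen source over any $\mathbb F_q$, the largest fraction of the $2^m$ sets that $k$ transmissions can satisfy is $1-\delta_k(m)$.*
2. *The fewest clients on $m$ messages that contain a nested collection of length $m-k$ is*
$$2^m\delta_k(m)-1=\Theta\big(2^m(\ln m)^{1+k/2}m^{-k/2}\big).$$
*These clients need at least $m-k$ transmissions in ordinary PICOD.*

Part 1 follows from Theorem 2. Part 2 follows by passing to $\mathcal H^c$, since $[m]$ is neither present nor absent. For comparison, the nested collection of length $m-1$ used in [7], formed by the proper subsets containing a given index, has $2^{m-1}-1$ clients.

## IV. Conclusion

We have identified the nesting number as the exact PICOD length when the source can be chosen freely. For fixed $k$, we have determined the order of the smallest fraction of clients that must be left out to keep it at most $k$.

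We have not determined the leading constant for $k\ge3$, and we conjecture that it is $f_k(a^+)$. The loss arises in Step 1 of Appendix E, where an error probability near $m^{-1/2}$ forces $a\ge k-1$. It would also be interesting to know the best length in Theorem 2 when each message is limited to one packet.

## Appendix A. Proof of Theorem 1

For a client $S$, let $\lambda(S)$ be the greatest length of a nested collection with first level $\{S\}$. For any $T\subseteq[m]$, let $\rho(T)$ be the maximum of $\lambda(S)$ over clients $S\supseteq T$, or $0$ if there are none. A first level can always be reduced to one client, so $\eta=\rho(\emptyset)$. We claim that

$$\lambda(S)=1+\min_{j\notin S}\rho(S\cup j).\tag{2}$$

For "$\le$", consider a collection of length $L\ge2$ rooted at $S$. For each $j\notin S$, some second-level client contains $S\cup j$, and it roots a collection of length $L-1$. For "$\ge$", let $d$ be the minimum and suppose $d\ge1$. For each $j\notin S$, choose a collection of length $d$ rooted at a superset of $S\cup j$. Take their level-by-level union and add $\{S\}$ as a new first level.

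Process the clients in order of decreasing size. For each $S$, one scan of the other clients evaluates (2) in $O(mn)$ time. This proves part 2.

The function $\varphi=\eta-\rho$ is nondecreasing, with $\varphi(\emptyset)=0$ and $\varphi([m])=\eta$. It has three further properties.

- **(i)** Adding one element raises $\varphi$ by at most $1$. To see this, suppose $\rho(T)>0$ is attained by $S\supseteq T$. If $j\in S$, then $\rho(T\cup j)=\rho(T)$. Otherwise (2) gives $\rho(T\cup j)\ge\rho(S\cup j)\ge\rho(T)-1$.
- **(ii)** If $T$ is present, some $j$ raises $\varphi$. This follows from (2) and $\lambda(T)\le\rho(T)$.
- **(iii)** If $T$ is absent, some $j\notin T$ leaves $\varphi$ unchanged. If $\rho(T)=0$, any $j$ works. Otherwise take $j\in S\setminus T$, where $S$ attains $\rho(T)$.

By (ii), $\varphi$ is an $\eta$-grading. Given any $k$-grading, let $D(S)$ be an element that raises it. A chain following $D$ then contains at most $k$ present sets, so $\tau_1\le k$. Given any $D$, build a chain that follows $D$ and uses (iii) at absent sets. Along it, $\varphi$ rises from $0$ to $\eta$, only at present sets and by at most $1$ each time. So $\tau_1\ge\eta$, and part 1 follows.

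By (i) and (iii), $T\mapsto|T|-\varphi(T)$ is an $(m-\eta)$-grading of $\mathcal H^c$. Hence $\eta(\mathcal H^c)\le m-\eta(\mathcal H)$. Conversely, take a $k$-grading of $\mathcal H$ and a $k'$-grading of $\mathcal H^c$. At every proper subset of $[m]$, some element raises one of them. Walking from $\emptyset$ to $[m]$ in this way gives $m\le k+k'$. This proves part 3. ∎

## Appendix B. Proof of Theorem 2

*Converse.* Take any source and any scheme of length $\ell$. Put $\psi(T)=I(W;b_T)$, with logarithms to base $q$. Then $\psi$ is nondecreasing and $0\le\psi\le\ell$. If client $S$ decodes a new packet $P$ of $b_j$, then

$$\psi(S\cup j)-\psi(S)=I(W;b_j\mid b_S)\ge I(W;P\mid b_S)=1 .$$

Thus $\lfloor\psi\rfloor$ is an $\ell$-grading, and $\eta\le\ell$ by Theorem 1.

*Achievability.* Let $\varphi$ be the grading from Appendix A, and let $W_1,\dots,W_\eta$ be independent uniform symbols. For each $T$ with $\varphi(T)\ge1$, use fresh randomness to draw packets $(P_{T,i})_{i\in T}$ uniformly subject to

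$$\sum_{i\in T}P_{T,i}=W_{\varphi(T)} .$$

Message $b_i$ is the list of all packets $P_{T,i}$. By (i), $\varphi$ takes every value in $[\eta]$. The server can therefore compute $W=(W_1,\dots,W_\eta)$ from the messages, and it broadcasts $W$.

For a client $S$, choose $T=S\cup j$ with $\varphi(T)>\varphi(S)$. The client decodes

$$P_{T,j}=W_{\varphi(T)}-\sum_{i\in S}P_{T,i}.$$

It remains to check that this packet is new. Any proper subfamily of $(P_{T',i})_{i\in T'}$ is independent of $W$ and of the packets belonging to other sets. The client holds the whole family only when $T'\subseteq S$, and then $\varphi(T')<\varphi(T)$. So $W_{\varphi(T)}$ is uniform given $b_S$, and hence so is $P_{T,j}$. ∎

## Appendix C. Proof of Lemma 1

Sending $k$ messages uncoded satisfies $2^m-2^{m-k}$ clients.

Conversely, fix a scheme of length at most $k$. Let $\mathrm{cl}(T)$ be the set of indices of the messages determined by $(W,b_T)$. This is a closure operator, and a closed set cannot be a satisfied client. Choose a minimal $B$ with $\mathrm{cl}(B)=[m]$. Counting message tuples gives $|B|\ge m-k$.

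Suppose two subsets of $B$ have the same closure, and $x$ lies in only one of them. Then $x\in\mathrm{cl}(B\setminus x)$, contrary to minimality. So there are at least $2^{m-k}$ closed sets. ∎

## Appendix D. Proof of the Upper Bound in Theorem 3

Let $a=a^+$, so that $k(k-a)=2a$. Fix $\xi>0$, and put

$$d=\left\lceil k\sqrt{m/(a\Lambda)}\,\right\rceil,\qquad \nu=(1+\xi)f_k(a)\Lambda^{1+k/2}m^{-k/2},\qquad M=\lceil2^d\nu\rceil .$$

Draw $M$ independent uniform tuples from $[m]^d$, and let $B_1,\dots,B_M$ be their sets of entries. Define

$$\varphi(S)=\max\Big\{0,\ k-\min_i|B_i\setminus S|\Big\}.$$

This function is nondecreasing. A stuck set either contains some $B_i$, or has $|B_i\setminus S|>k$ for every $i$. We bound the expected measure of each type.

For the first type, with $S$ uniform, the expected measure is at most

$$M\,\mathbb E\Big(\frac{|S|}m\Big)^d\le M2^{-d}\,\mathbb E\,e^{d(2|S|-m)/m}\le M2^{-d}e^{d^2/(2m)}=(1+o(1))\nu .$$

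For the second type, write $|S|=(m-y\sqrt m)/2$ and $y=x\sqrt{a\Lambda}$. By Hoeffding's inequality, the sets with $y^2>(k+1)\Lambda$ have measure $o(\nu)$. For the remaining sets, $x$ is bounded. With $p=|S|/m$, a tuple has exactly $k$ entries outside $S$ with probability

$$\binom dk p^{d-k}(1-p)^k=(1+o(1))\frac{d^k}{k!}\,2^{-d}e^{-kx},$$

uniformly in $S$. Hence $S$ is of the second type with probability at most

$$\exp\Big(-(1+\xi+o(1))\tfrac\Lambda2(k-a)e^{k(1-x)}\Big).$$

Now

$$(k-a)e^{k(1-x)}\ge(k-a)+2a(1-x)\ge k-ax^2 .$$

Since $x$ is bounded, the probability is at most $m^{-k/2-\xi'}e^{y^2/2}$ for some constant $\xi'>0$. There are $O(\sqrt{m\Lambda})$ sizes $|S|$ in this range. By the de Moivre–Laplace estimate, each has measure $O(m^{-1/2}e^{-y^2/2})$. The second type therefore has expected measure $o(\nu)$.

By (1), $\delta_k(m)\le(1+o(1))\nu$. Letting $\xi\to0$ proves the upper bound.

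For the last assertion of the theorem, let $k\ge3$ and $u=k-a^+\ge1$. Then

$$\frac{f_k(a^+)}{f_k(k-1)}=u\Big(1-\frac{u-1}{k-1}\Big)^{k/2}\le ue^{-(u-1)/2}\le\frac2{\sqrt e}.\qquad∎$$

## Appendix E. Proof of the Lower Bound in Theorem 3

We grow a random set until it is uniform. Shortly before that time, it typically has many $k$-element extensions that will almost certainly reach the top value of $\varphi$. Counting these extensions from their endpoints gives the bound.

We use Harris's inequality [15]: under a product measure on a cube, any two decreasing events $A$ and $B$ satisfy $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$.

**Lemma 2.** *Consider finitely many increasing events under such a measure, each failing with probability at least $e^{-\alpha}$. Let $N$ be the number that occur, and suppose $\Pr(N=0)\le e^{-R}$. Then, for every $\omega>0$ and every positive integer $G$,*

$$\mathbb E\min\{N,G\}\ge(1-e^{-\omega})\min\Big\{G,\ \frac{R-\omega}{\alpha+\omega}\Big\}.$$

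*Proof.* Say that a group of events fails if all its members fail. Put the events into groups one at a time, closing a group as soon as its failure probability is at most $e^{-\omega}$. By Harris's inequality, a closed group fails with probability at least $e^{-\omega-\alpha}$. The leftover group fails with probability more than $e^{-\omega}$.

If there are $g$ closed groups, Harris's inequality gives $e^{-R}\ge e^{-g(\alpha+\omega)-\omega}$. Finally, $\min\{N,G\}$ is at least the number of groups that do not fail among the first $\min\{g,G\}$. ∎

### Setup

Let $\varphi$ attain the minimum in (1). Let $Z$ be its family of stuck sets, and put $\delta=\mu(Z)$. The up-set $C=\{\varphi=k\}$ is contained in $Z$.

Put $a=a^-$, so that $2/3\le k-a\le1$. Fix $0<\xi<1/10$, and set

$$\varepsilon=\sqrt{a\Lambda/m},\quad K=\Lambda^{1/(2k)},\quad\sigma=\Lambda^{-1/(4k^2)},\quad w=\sigma\varepsilon,\quad G=\lceil\Lambda^2\rceil,$$

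$$\gamma_i=\exp(-K^{k+1-i})\quad(i\in[k]),\qquad u_r=\varepsilon-(k+1-r)w\quad(r\in[0:k]).$$

Then $\sigma\to0$, $K\sigma^k\to\infty$, and $\gamma_i=\gamma_{i+1}^K$. Appendix D gives $\delta=O(\Lambda\varepsilon^k)$. Throughout, $m$ is large.

Give the elements of $[m]$ independent exponential arrival times of rate $1$. Let $X_t$ be the set of elements that have arrived by time $t$. At time $t_*=\ln2$ this set is uniform. Put $t_0=t_*-\varepsilon$.

Let $(Q_u)$ be an independent copy of the process. Given $X_t$, the set $X_{t+u}$ is distributed as $X_t\cup Q_u$. Conditioning on $I\subseteq Q_u$ shows that, for all sets $S,I$ and every family $\mathcal A$,

$$\Pr(S\cup I\cup Q_u\in\mathcal A)\le(1-e^{-u})^{-|I|}\Pr(S\cup Q_u\in\mathcal A).\tag{3}$$

Note that $1-e^{-u}\ge\varepsilon/2\ge w$ for $u\ge u_0$.

With $\kappa=K(w/4)^{k-1}$, define the up-sets

$$C^*=\{S:\Pr(S\cup Q_{u_0}\in C)\ge1-\gamma_k\},\qquad C^\circ=\{S:\Pr(S\cup Q_{u_k}\in C)\ge\kappa\}.$$

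A *witness* for $S$ is a $k$-element set $J$ with $S\cup J\in C^*$. A *shortcut* for $S$ is an element $j$ with $S\cup j\in C^\circ$. Let $N_1$ and $N_2$ be the numbers of witnesses and shortcuts for $X_{t_0}$.

Since $t_0+u_0\le t_*$ and $t_0+w+u_k=t_*$, Markov's inequality gives

$$\Pr(X_{t_0}\in C^*)\le2\delta,\qquad\Pr(X_{t_0+w}\in C^\circ)\le\delta/\kappa\le m^{-1/2+o(1)}.\tag{4}$$

### Step 1: Stuck and exceptional sets are rare

For $0\le s\le\varepsilon$ we have $2-e^s\le e^{-s-s^2}$. Hence, if $|S|\ge(m-y\sqrt m)/2$ with $y=O(\sqrt\Lambda)$, then

$$2^m\Pr(X_{t_*-s}=S)=(2-e^s)^{|S|}e^{s(m-|S|)}\le\exp\big(sy\sqrt m-s^2m/2+o(1)\big).\tag{5}$$

Call $S$ *low* if $|S|<(m-\varepsilon m-\Lambda^{1/4}\sqrt m)/2$. Taking $s=\varepsilon$ and $y=\sqrt{a\Lambda}+\Lambda^{1/4}$ in (5) gives

$$\Pr(X_{t_0}\text{ is stuck and not low})\le m^{-(k-a)/2+o(1)}.\tag{6}$$

Next take $s\le(k+1)w$ and $y=\sqrt{2k\Lambda}$. The right side of (5) is then $m^{o(1)}$. By Hoeffding's inequality, the sets too small for (5) have probability at most $m^{-k+o(1)}$. Hence $\Pr(X_{t_0+u_r}\in Z)\le m^{-k/2+o(1)}$ for every $r\in[0:k]$.

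Call $S$ *exceptional* if $\Pr(S\cup Q_{u_r}\in Z)>\varepsilon^{k-1}m^{-\xi}$ for some $r\in[0:k]$. By Markov's inequality and $k-a\le1$,

$$\Pr(X_{t_0}\text{ is exceptional})\le m^{-1/2+\xi+o(1)}\le m^{-(k-a)/2+\xi+o(1)}.\tag{7}$$

### Step 2: Every other set has a witness or a shortcut

Let $S$ be neither stuck nor exceptional. Choose $j_1$ with $\varphi(S\cup j_1)\ge1$. Call a set $I\ni j_1$ of size $i\le k$ *good* if

$$\Pr\big(\varphi(S\cup I\cup Q_{u_0})\ge i\big)\ge1-\gamma_i .$$

The set $\{j_1\}$ is good. Take a good set $I$ of the largest size $i$. If $i=k$, it is a witness. We suppose $i<k$ and show that $j_1$ is a shortcut.

Put $U_r=S\cup I\cup Q_{u_r}$. By (3),

$$\Pr(U_r\in Z)\le2^k\varepsilon^{k-1-i}m^{-\xi}.\tag{8}$$

For $j\notin I$, let $E_j$ be the increasing event $\varphi(U_0\cup j)\ge i+1$. By the maximality of $I$, each $E_j$ fails with probability at least $\gamma_{i+1}$. If all of them fail, then $\varphi(U_0)<i$ or $U_0$ is stuck. By (8) and $\gamma_i\ge e^{-\sqrt\Lambda}$, this has probability at most $2\gamma_i=2\gamma_{i+1}^K$.

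Let $N$ count the events $E_j$ that occur. Lemma 2, with $\alpha=K^{k-i}$, $R=K\alpha-\ln2$ and $\omega=1$, gives $\mathbb E\min\{N,G\}\ge K/2$.

Write $p_r=\Pr(\varphi(U_r)\ge i+r)$. If $E_j$ occurs and $j\in U_1$, then $\varphi(U_1)\ge i+1$. Since $wG\le1$,

$$p_1\ge\mathbb E(1-e^{-wN})\ge\tfrac w2\,\mathbb E\min\{N,G\}\ge Kw/4 .$$

If $U_r$ is not stuck, some element raises $\varphi(U_r)$, and it enters $U_{r+1}$ with probability at least $w/2$. Thus

$$p_{r+1}\ge\tfrac w2\big(p_r-\Pr(U_r\in Z)\big).$$

For $r\le k-1-i$, the bound (8) is $o(w^r)$. Induction therefore gives $p_r\ge K(w/4)^r$ for $1\le r\le k-i$. In particular, $\Pr(U_k\in C)\ge K(w/4)^{k-i}$. Applying (3) to the set $I\setminus j_1$ gives

$$\Pr(S\cup j_1\cup Q_{u_k}\in C)\ge w^{i-1}K(w/4)^{k-i}\ge\kappa .$$

So $j_1$ is a shortcut.

### Step 3: Witnesses and shortcuts are numerous

We apply Lemma 2 conditionally, so that $X_{t_0}$ is very unlikely to be low. Put $\theta=1/\Lambda$ and $Y=X_{t_0-\theta}$.

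The variable $\mathbb E(|X_{t_0}|\mid Y)$ has mean $(m-\varepsilon m)/2-O(\Lambda)$ and variance at most $m/4$. With probability $1-o(1)$, it therefore exceeds the threshold for being low by at least $\Lambda^{1/4}\sqrt m/4$. Given $Y$, the variable $|X_{t_0}|-|Y|$ is binomial with mean at most $m/\Lambda$. For such $Y$, the Chernoff bound gives

$$\Pr(X_{t_0}\text{ is low}\mid Y)\le\exp(-\Lambda^{3/2}/32).$$

Combine this with (4), (6), (7), Step 2 and Markov's inequality. With probability $1-o(1)$, the set $Y$ satisfies both

$$\Pr(N_1+N_2=0\mid Y)\le m^{-(k-a)/2+2\xi}\quad\text{and}\quad\Pr(X_{t_0}\in C^*\cup C^\circ\mid Y)\le m^{-1/4}.$$

Fix such a $Y$, and write $X_{t_0}=Y\cup Q_\theta$. The events "$J$ is a witness" and "$j$ is a shortcut" are increasing in $Q_\theta$. By (3), each has probability at most $(1-e^{-\theta})^{-k}m^{-1/4}\le m^{-1/5}$.

Apply Lemma 2 with $\alpha=2m^{-1/5}$, $\omega=\Lambda^{-1/2}$ and $R=((k-a)/2-2\xi)\Lambda$. Averaging over $Y$ gives

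$$\mathbb E\min\{N_1+N_2,G\}\ge\Big(\frac{k-a}2-2\xi-o(1)\Big)\Lambda .\tag{9}$$

### Step 4: Shortcuts are few

If a shortcut for $X_{t_0}$ belongs to $X_{t_0+w}$, then $X_{t_0+w}\in C^\circ$. So (4) gives $\frac w2\,\mathbb E\min\{N_2,G\}\le\delta/\kappa$. Using $\delta=O(\Lambda\varepsilon^k)$, we obtain

$$\mathbb E\min\{N_2,G\}=O\Big(\frac{\Lambda}{K\sigma^k}\Big)=o(\Lambda).\tag{10}$$

### Step 5: Counting witnesses

Write $S=X_{t_0}$, $S''=X_{t_0+u_0}$ and $S'=X_{t_*}$, so that $S\subseteq S''\subseteq S'$. List $\min\{N_1,G\}$ witnesses by a rule depending only on $S$. For a listed $J$, put $T=S'\cup J$. Call $J$ *clean* if

- **(a)** $T\in C$;
- **(b)** $S'\cup(J\setminus j)\notin C$ for every $j\in J$;
- **(c)** $T\setminus x\in C$ for every $x\in S'\setminus S$.

Conditions (a) and (b) together imply $J\cap S'=\emptyset$.

Condition on $S$. Then (a) fails with probability at most $\gamma_k$. By (3), (b) fails with probability at most $k(2/\varepsilon)^{k-1}\Pr(S'\in C\mid S)$.

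Suppose that (a) and (b) hold but (c) fails, and let $x$ be the least offending element. Given $S$ and $S'$, we have $x\notin S''$ with probability

$$\frac{e^{-u_0}-e^{-\varepsilon}}{1-e^{-\varepsilon}}\ge\sigma .$$

In that event $S''\cup J\subseteq T\setminus x$, so $S''\cup J\notin C$. Since $J$ is a witness, this third kind of failure has probability at most $\gamma_k/\sigma$.

The expected number of listed witnesses that are not clean is therefore at most

$$G\big(\gamma_k+\gamma_k/\sigma+k(2/\varepsilon)^{k-1}\delta\big)=o(1).$$

For $T\in C$, let $\mathrm{Piv}(T)=\{x\in T:T\setminus x\notin C\}$ and $h_T=|\mathrm{Piv}(T)|$. A clean $J$ satisfies

$$J\subseteq\mathrm{Piv}(T),\qquad S'=T\setminus J,\qquad\mathrm{Piv}(T)\setminus J\subseteq S .$$

For a fixed pair $(T,J)$, the event $S'=T\setminus J$ has probability $2^{-m}$. Given $S'$, its elements lie in $S$ independently, each with probability $2-e^\varepsilon\le e^{-\varepsilon}$. So the expected number of clean witnesses is at most

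$$\sum_{T\in C}2^{-m}\binom{h_T}ke^{-\varepsilon(h_T-k)}\le\frac{\delta\,e^{k\varepsilon}}{k!}\max_{h\ge0}h^ke^{-\varepsilon h}=(1+o(1))\frac\delta{k!}\Big(\frac k{e\varepsilon}\Big)^k .$$

Up to an additive $o(1)$, this bounds $\mathbb E\min\{N_1,G\}$. Comparing with (9) and (10) gives

$$\delta\ge k!\Big(\frac ek\Big)^k\Big(\frac{k-a}2-2\xi-o(1)\Big)\Lambda\,\varepsilon^k .$$

Substituting $\varepsilon=\sqrt{a\Lambda/m}$ and letting $\xi\to0$, we obtain

$$\delta_k(m)\ge\big(f_k(a^-)-o(1)\big)\Lambda^{1+k/2}m^{-k/2}.$$

This completes the proof of Theorem 3. ∎
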